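# OPTIMAL REGRET FOR RESIDENTIAL PV-ESS SCHEDULING WITH NOISY PRICE FORECASTS ON RADIAL AND MESHED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the PV-ESS scheduling model of Yang, Ying and Min to $n$ households that have batteries of size $C$, share energy over lossless lines and pay a common bounded price. The unit degradation cost is below half the price cap, and net demand is known. The price forecast made $k$ stages ahead has time-averaged mean square error at most $\epsilon_k^2$, nondecreasing in $k$. On radial networks we determine the order of the minimax dynamic regret for every such profile. For $\epsilon_k=\epsilon\sqrt k$ and $\epsilon\to0$ we also find the constant: the regret per stage is $(1+o(1))\frac{nC}{2}\epsilon\sqrt{\ln(1/\epsilon)}$. The optimal algorithm averages forecasts. Average Receding Horizon Control (ARHC), which averages plans, has regret $\Theta(\epsilon^{2/3})$ per stage with its best window. One cycle in the network can remove this improvement. In every connected network that has a cycle and obeys Kirchhoff's laws, for suitable line limits and small degradation cost, every online algorithm has regret $\Omega(\epsilon^{2/3})$ per stage, and ARHC is optimal in order.

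*Key words and phrases.* Online optimization, energy scheduling, receding horizon control, forecast error, lower bound.

## 1. Introduction.

A household with photovoltaic (PV) panels and an energy storage system (ESS) must decide when to charge before it knows the prices that would justify the decision. Yang, Ying and Min [15] studied this problem with exact predictions for $W$ stages. Their algorithm ARHC outputs the average of the last $W$ receding horizon plans. They gave a dynamic regret bound of $O(nT/W)$ over $T$ stages in dimension $n$, and a lower bound of order $nT/W^2$ for ARHC. They left open how ARHC behaves under forecasting noise.

With noise, a longer window supplies more information but also more error. We ask how far ARHC is from the best possible use of such forecasts.

The answer depends on a feature of the model in [15]: the cost is a function of the increment $s_t-s_{t-1}$ of the stored energy, and not of its level. We show that on a radial network a revision of many future prices is then no more harmful than its largest entry. Revisions should therefore be spread over time, which ARHC does not do. On a meshed network the revisions can add up, and then no algorithm improves on the order of ARHC.

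### 1.1. Contribution of this paper.

Under the assumptions of Section 2, let $\epsilon_k$ bound the root mean square price error at lead $k$, and put
$$S_W=\Big(\sum_{k=1}^{W-1}\frac{\epsilon_k^2}{k(k+1)}\Big)^{1/2}.$$
Below, $B$ is half the range of the marginal price of energy.

Firstly, we propose Smoothed Receding Horizon Control (SRHC). On every radial network its regret per stage is at most $\frac{nC}2(B/W+S_W)$ (Theorem 3.2).

Secondly, we prove a lower bound for all randomized algorithms (Theorem 4.1). It matches the best choice of $W$ in order for every error profile. For errors $\epsilon\sqrt k$, the growth rate of a random walk, it also matches the leading constant as $\epsilon\to0$.

Thirdly, we show that ARHC with its best window has regret per stage of order $nC\inf_W(B/W+\epsilon_{W-1})$ (Theorems 3.1 and 4.2). On radial networks this is polynomially worse than optimal for every profile $\epsilon k^\alpha$ with $\alpha>0$. With exact predictions, the order for window $W$ is $nT/W$, which closes the gap in [15].

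Finally, we show that a single congested line on a cycle forces the regret order of ARHC on every algorithm, provided the other lines have enough capacity and degradation is small (Theorem 4.3).

### 1.2. Related work.

Averaging Fixed Horizon Control (AFHC) is due to [10]. Its behavior under stochastic prediction errors was analyzed in [4], and [5] generalized it to Committed Horizon Control.

The closest results are [9] and [11], which measure errors by lead time as we do. In [9] the costs are smooth and strongly convex, and the upper and lower bounds weight the errors exponentially in the lead. The bounds in [11] need smooth costs and a sensitivity that decays summably with the lead. Neither applies here, because the costs are piecewise linear and a small change in one distant price can switch the whole battery.

For storage, competitive algorithms appear in [3]. In [12] the regret of a committed day-ahead schedule is bounded by a sum of its price errors. We know of no published matching bounds for storage with errors that depend on the lead.

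Several of our tools are classical. Spreading forecast revisions over the horizon is used for production smoothing in [8]. Multipliers for storage are developed in [6], and a quadratic penalty on the storage level underlies Lyapunov control [13]. Lemma 3.3 rests on an orthogonality identity for Cesàro-type means (compare [2]). Lemma 3.4 is an exchange argument in the style of [7]. The unusual behavior of nodal prices on cycles is discussed in [14].

## 2. Problem formulation.

At stage $t=1,\dots,T$ the storage content is $s_t\in\mathcal K=[0,C]^n$, with $s_0=0$. The net demand (load minus PV generation) is $d_t\in\mathbb R^n$, and the price is $\xi_t\in[0,\xi_{\max}]$. Unused energy costs $\sigma\ge0$ per unit. Charging or discharging costs $\pi$ per unit, where $0\le\pi<\xi_{\max}/2$. We write
$$Q=nC,\qquad B=\frac{\xi_{\max}+\sigma}2,\qquad H=\frac{\xi_{\max}-2\pi}3 .$$

The households are the vertices of a simple graph whose lines have finite limits $\kappa_e\ge0$. In a *transport network*, any line flows with $|\phi_e|\le\kappa_e$ are allowed. In a *Kirchhoff network* (the lossless DC power flow model), the flows must also have the form $\phi_{ij}=(\vartheta_i-\vartheta_j)/X_{ij}$ for given reactances $X_{ij}>0$. The two notions agree on forests, which we call *radial*.

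Let $Y$ be the set of feasible net export vectors. It is compact and convex, it contains $0$, and $\mathbf 1^Ty=0$ for all $y\in Y$. For $p\ge q$ put $G_{p,q}(x)=\max(px,qx)$. The problem is to minimize $\sum_tf_t(s_t-s_{t-1})$, where
$$f_t(r)=\min_{y\in Y}\sum_{i=1}^nG_{\xi_t,-\sigma}(d_{t,i}+r_i+y_i)+\pi\|r\|_1. \tag{1}$$
With no lines, this is Problem (2) of [15] up to an additive constant.

At time $t$ the algorithm has received forecasts $\hat\xi_{\tau|t}\in[0,\xi_{\max}]$ for $\tau\ge t$, with $\hat\xi_{t|t}=\xi_t$. Forecasts are also issued before stage 1. The *lead* of $\hat\xi_{\tau|t}$ is $\tau-t$. Net demand is known in advance, although our algorithms read it only within their window.

An *error profile* is a sequence $0=\epsilon_0\le\epsilon_1\le\cdots$. An input is *admissible* if
$$\frac1T\sum_{\tau=1}^T(\hat\xi_{\tau|\tau-k}-\xi_\tau)^2\le\epsilon_k^2\qquad\text{for all }k\ge1 .$$
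The dynamic regret $\mathrm{DR}_T(\mathcal A)$ is the supremum over admissible inputs of $\mathbb E\,\mathrm{cost}(\mathcal A)-\mathrm{cost}(\mathrm{OPT})$. Here the expectation is over the randomness of $\mathcal A$, and OPT is an optimal offline schedule $s^*$. The minimax regret per stage is
$$\rho=\limsup_{T\to\infty}\frac1T\inf_{\mathcal A}\mathrm{DR}_T(\mathcal A).$$

**Proposition 1.** *On either kind of network, the following hold.*

(i) *The function $f_t$ is convex and $3B$-Lipschitz in $\|\cdot\|_1$. Changing the price by $e$ changes $f_t(r)$ by $eP(d_t+r)$, where $P(x)=\min_{y\in Y}\sum_i(x_i+y_i)^+$ is $1$-Lipschitz in $\|\cdot\|_1$.*

(ii) *If $v\in[0,\xi_t]^n$ and $\|\lambda-v\|_\infty\le\pi$, then $f_t(r)\ge\min_{y\in Y}\langle v,d_t+y\rangle+\langle\lambda,r\rangle$.*

Part (i) follows from $G_{\xi,-\sigma}(x)=(\xi+\sigma)x^+-\sigma x$ and $\mathbf 1^Ty=0$. Part (ii) follows from $G_{\xi_t,-\sigma}(x)\ge v_ix$ and $\pi|r_i|\ge(\lambda_i-v_i)r_i$.

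We will repeatedly use summation by parts. With $\lambda_{T+1}=0$,
$$\sum_{t=1}^T\langle\lambda_t,s_t-s_{t-1}\rangle=\sum_{t=1}^T\langle\lambda_t-\lambda_{t+1},s_t\rangle. \tag{2}$$

## 3. Receding Horizon methods.

### 3.1. Averaging the plans.

For $t=2-W,\dots,T$, let $s^{(t)}$ be an optimal plan for the stages $\max(t,1),\dots,\min(t+W-1,T)$ under the prices $\hat\xi_{\cdot|t}$. Plans with $t\le1$ start from $s_0$. For $t\ge2$ the starting state $s^{(t)}_{t-1}$ is $s^{(t-1)}_{t-1}$ in ARHC and $s^{(t-W)}_{t-1}$ in AFHC. Both algorithms output
$$\bar s_\tau=\frac1W\sum_{t=\tau-W+1}^{\tau}s^{(t)}_\tau .$$

**Theorem 3.1.** *On either kind of network, ARHC and AFHC satisfy*
$$\mathrm{DR}_T\le2QT\Big(\frac{3B}W+\frac1W\sum_{k=1}^{W-1}\epsilon_k\Big).$$

*Proof.* Compare plan $t$ with the plan that has the same starting state and then follows $s^*$. By Proposition 1(i), the true cost of plan $t$ exceeds that of $s^*$ on its window by at most
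$$3BQ+2Q\sum_\tau|\hat\xi_{\tau|t}-\xi_\tau| ,$$
and the first term is absent for $t\le1$. Each stage lies in $W$ windows. By the Cauchy–Schwarz inequality, the absolute errors at lead $k$ sum to at most $T\epsilon_k$. Next,
$$\bar s_\tau-\bar s_{\tau-1}=\frac1W\sum_{t=\tau-W+1}^{\tau}\big(s^{(t)}_\tau-s^{(t)}_{\tau-1}\big)+\frac1W\big(s^{(\tau)}_{\tau-1}-s^{(\tau-W)}_{\tau-1}\big),$$
with no last term for $\tau=1$. The last term changes $f_\tau$ by at most $3BQ/W$. Apply convexity to the first term and sum over $\tau$. ☐

This is the argument of [10, 15] with noise added. The last term above is omitted in equation (10) of [15], and keeping it affects only the constant.

### 3.2. Smoothed Receding Horizon Control.

SRHC keeps a working purchase price $p_{\tau|t}$ and a working value $q_{\tau|t}$ of surplus energy for each future stage. Both start at $\bar p=(\xi_{\max}-\sigma)/2$. Let $f_{\tau|t}$ be the function (1) for stage $\tau$ with $G_{p_{\tau|t},q_{\tau|t}}$ in place of $G_{\xi_\tau,-\sigma}$. For $\mu\ge0$ put
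$$\psi(s)=\frac\mu C\sum_i\Big(s_i-\frac C2\Big)^2 .$$

---

**Algorithm 1** Smoothed Receding Horizon Control

**Inputs:** $W\ge1$, $\mu\ge0$. Set $p_{\tau|t}=q_{\tau|t}=\bar p$ whenever $\tau-t\ge W$.

**for** $t=2-W$ to $T$ **do**

*I) Average the forecasts.* For $\max(t,1)\le\tau\le\min(t+W-1,T)$ and $k=\tau-t$, set
$$p_{\tau|t}=\frac{k\,p_{\tau|t-1}+\hat\xi_{\tau|t}}{k+1},\qquad q_{\tau|t}=\frac{k\,q_{\tau|t-1}-\sigma}{k+1}.$$

*II) Plan.* If $t\ge1$, minimize $\sum_{\tau=t}^T[f_{\tau|t}(s_\tau-s_{\tau-1})+\psi(s_\tau)]$ over $s_t,\dots,s_T\in\mathcal K$, and output $s_t$.

**end for**

---

By induction $p_{\tau|t}\ge q_{\tau|t}$, so each planning problem is convex. Also $f_{t|t}=f_t$. Beyond the window, $f_{\tau|t}(r)$ equals $\bar p\,\mathbf 1^Tr+\pi\|r\|_1$ plus a constant, so those stages act as a terminal cost that needs no data.

**Theorem 3.2.** *On every transport network, and hence on every radial network, let $M=B/W+S_W$. Then SRHC satisfies*
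$$\mathrm{DR}_T\le\tfrac12QMT\quad\text{if }\mu=M,\qquad\qquad\mathrm{DR}_T\le QMT\quad\text{if }\mu=0 .$$

The bound does not depend on the graph or its line limits. With $\mu=0$ the algorithm needs no knowledge of the profile, so the second bound holds with the errors that actually occur.

Before the proof we give two lemmas. The first controls the largest revision made at time $t$,
$$J_t=\max_{t\le\tau\le T}\max\big\{|p_{\tau|t}-p_{\tau|t-1}|,\ |q_{\tau|t}-q_{\tau|t-1}|\big\}.$$

**Lemma 3.3.** *On every admissible input, $\sum_{t=1}^TJ_t^2\le M^2T$.*

*Proof.* Fix $\tau$ and let $e_k=\hat\xi_{\tau|\tau-k}-\xi_\tau$, so that $e_0=0$. Define
$$w_W=0,\qquad w_k=\frac{kw_{k+1}+e_k}{k+1},\qquad u_{\tau,k}=w_k-w_{k+1}\qquad(0\le k<W).$$
Downward induction on $k$ gives
$$p_{\tau|\tau-k}=\xi_\tau+\frac kW(\bar p-\xi_\tau)+w_k,\qquad q_{\tau|\tau-k}=-\sigma+\frac kWB .$$
Since $|\bar p-\xi_\tau|\le B$, both revisions at lead $k$ are at most $B/W+|u_{\tau,k}|$. For $k\ge1$, expanding the squares shows that
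$$u_{\tau,k}^2+\frac{w_k^2}k=\frac{(e_k-w_{k+1})^2+(kw_{k+1}+e_k)^2/k}{(k+1)^2}=\frac{w_{k+1}^2}{k+1}+\frac{e_k^2}{k(k+1)} .$$
Summing over $1\le k<W$ and using $u_{\tau,0}=-w_1$, we obtain the identity
$$\sum_{k=0}^{W-1}u_{\tau,k}^2=\sum_{k=1}^{W-1}\frac{e_k^2}{k(k+1)} .$$
Hence $\sum_{\tau,k}u_{\tau,k}^2\le TS_W^2$. Finally $J_t\le B/W+(\sum_ku_{t+k,k}^2)^{1/2}$, and Minkowski's inequality completes the proof. ☐

For $t'\in\{t,t+1\}$ and $a\in\mathbb R^n$, let $V_{t,t'}(a)$ be the minimum of
$$\sum_{\tau=t+1}^T\big[f_{\tau|t'}(s_\tau-s_{\tau-1})+\psi(s_\tau)\big]$$
over $s_{t+1},\dots,s_T\in\mathcal K$ with $s_t=a$. These are finite convex functions. We set $V_{T,\cdot}=0$ and $J_{T+1}=0$. The next lemma is the only step that needs a transport network.

**Lemma 3.4.** *For every $a$ and every $\gamma\in\partial V_{t,t}(a)$, there is $\gamma'\in\partial V_{t,t+1}(a)$ with $\|\gamma-\gamma'\|_\infty\le J_{t+1}$.*

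*Proof.* Let $t<T$, and write $V=V_{t,t}$, $V'=V_{t,t+1}$ and $J=J_{t+1}$. Both functions are values of a flow problem on the same graph. Its nodes are a root $o$ and, for each $\tau>t$ and each $i$, a bus node with demand $d_{\tau,i}$ and a battery node. Arc flows may have either sign. There are four kinds of arcs:

- a *grid arc* from $o$ to each bus node, with cost $G$ at the working prices;
- the lines within each stage, with their limits;
- an arc from each bus node to its battery node, with cost $\pi|r|$;
- an arc from each battery node to its successor (to $o$ when $\tau=T$), with flow $s\in[0,C]$ and cost $\frac\mu C(s-C/2)^2$.

The first battery node of household $i$ has supply $a_i$, and the root balances the total. The two total costs $c$ and $c'$ are sums of convex arc costs. They differ only on grid arcs, and on each of these by a $J$-Lipschitz function.

Let $a'$ be obtained by adding $\delta\in\mathbb R$ to $a_i$. Let $\phi$ be optimal for $V(a)$, and let $\phi'$ be optimal for $V'(a')$. The flow $\phi'-\phi$ is unbalanced only at $o$ and at one battery node. By flow decomposition [1], it is a sum of cycles and of simple paths between these two nodes, all oriented along $\phi'-\phi$, and the paths have total weight $|\delta|$.

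Let $R$ be the sum of the paths. On every arc, $R$ lies between $0$ and $\phi'-\phi$. Therefore $\phi+R$ is feasible for $a'$, $\phi'-R$ is feasible for $a$, and convexity on each arc gives
$$c(\phi+R)+c(\phi'-R)\le c(\phi)+c(\phi').$$
A simple path with endpoint $o$ contains at most one grid arc. Hence $(c'-c)(\phi'-R)\le(c'-c)(\phi')+J|\delta|$. Adding the two inequalities,
$$V(a')+V'(a)\le V(a)+V'(a')+J|\delta| .$$
So $V-V'$ is $J$-Lipschitz in $\|\cdot\|_1$. The directional derivatives of $V$ and $V'$ in a direction $x$ thus differ by at most $J\|x\|_1$. These derivatives are the support functions of the subdifferentials, so $\partial V(a)\subseteq\partial V'(a)+[-J,J]^n$. ☐

*Proof of Theorem 3.2.* Let $s_t$ be the output of SRHC and put $r_t=s_t-s_{t-1}$. We construct vectors $\lambda_t$ with $-\lambda_t\in\partial V_{t-1,t}(s_{t-1})$, choosing $\lambda_1$ arbitrarily subject to this condition.

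Given $\lambda_t$, for all $a\in\mathbb R^n$ and $s\in\mathcal K$ we have
$$f_t(s-a)+\psi(s)+V_{t,t}(s)\ \ge\ V_{t-1,t}(a)\ \ge\ V_{t-1,t}(s_{t-1})-\langle\lambda_t,a-s_{t-1}\rangle ,$$
with equality at $(a,s)=(s_{t-1},s_t)$. Taking $s=s_t$ shows that $\lambda_t\in\partial f_t(r_t)$. Taking $a=s-r_t$ shows that $s_t$ minimizes $\psi+V_{t,t}+\langle\lambda_t,\cdot\rangle$ over $\mathcal K$. Hence there is $\gamma\in\partial V_{t,t}(s_t)$ with
$$\langle\nabla\psi(s_t)+\gamma+\lambda_t,\ s_t^*-s_t\rangle\ge0 .$$
Use Lemma 3.4 to choose $-\lambda_{t+1}\in\partial V_{t,t+1}(s_t)$ such that $j_t=\gamma+\lambda_{t+1}$ satisfies $\|j_t\|_\infty\le J_{t+1}$. In particular $\lambda_{T+1}=0$.

The subgradient inequality and (2) now give
$$\mathrm{cost}(\mathrm{SRHC})-\mathrm{cost}(\mathrm{OPT})\le\sum_t\langle\lambda_{t+1}-\lambda_t,s_t^*-s_t\rangle\le\sum_t\langle\nabla\psi(s_t)+j_t,\ s_t^*-s_t\rangle .$$
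If $\mu=0$, this is at most $Q\sum_tJ_{t+1}$, which is at most $QMT$ by Lemma 3.3.

If $\mu=M$, write $x=2s_{t,i}/C-1$ and $x^*=2s^*_{t,i}/C-1$. Coordinate $i$ at stage $t$ contributes
$$\frac C2(\mu x+j_{t,i})(x^*-x)\le\frac C{8\mu}(\mu x^*+j_{t,i})^2\le\frac C{4\mu}(\mu^2+J_{t+1}^2),$$
where the first step uses $AA'\le(A+A')^2/4$. Summing and applying Lemma 3.3 gives $QMT/2$. ☐

## 4. Lower bounds.

In Sections 4.1 and 4.2 all households have the same demand, $0$ or $C$ at each stage. Write $x_t=\mathbf 1^Ts_t\in[0,Q]$, and call $f_t-\xi_t\mathbf 1^Td_t$ the *net cost*. Let $v\in[0,\xi_t]$ be a scalar with $v=\xi_t$ whenever $d_t\ne0$, and let $|\lambda-v|\le\pi$. Then Proposition 1(ii) gives
$$\text{net cost at stage }t\ \ge\ \lambda(x_t-x_{t-1}). \tag{3}$$

### 4.1. All online algorithms.

Put $\Delta_k=\epsilon_k^2-\epsilon_{k-1}^2$ and
$$L_K=\Big(\sum_{k=1}^K\frac{\Delta_k}{k+1}\Big)^{1/2}.$$

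**Theorem 4.1.** *On either kind of network, for every randomized online algorithm and every $K\ge1$,*
$$\mathrm{DR}_T\ge\frac{QT}2\min\Big\{L_K,\frac H{K+1}\Big\}-QKH .$$

*Proof.* For $k\ge1$ and $0<\eta\le H$, a $(k,\eta)$-episode has stages $0,\dots,2k+1$ and two independent uniform signs $z,z'$. Its data, and the multipliers we use in (3), are as follows.

| stage | demand | price | $\lambda$ |
|---|---|---|---|
| $0$ | $0$ | $H$ | $H+\pi$ |
| $1,\dots,k-1$ | $0$ | $\xi_{\max}$ | $H+\pi+\eta z$ |
| $k$ | $0$ | $H+\eta z$ | $H+\pi+\eta z$ |
| $k+1$ | $C$ | $2H+2\pi$ | $2H+\pi$ |
| $k+2,\dots,2k$ | $0$ | $\xi_{\max}$ | $2H+\pi+\eta z'$ |
| $2k+1$ | $C$ | $2H+2\pi+\eta z'$ | $2H+\pi+\eta z'$ |

All prices lie in $[0,\xi_{\max}]$. Inequality (3) holds with $v=\lambda-\pi$ in the first three rows and $v=\lambda+\pi$ in the last three. The two random prices are forecast by their means at leads $\ge k$, and exactly at smaller leads. All other forecasts are exact.

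Concatenate independent episodes, and fill any remaining stages with copies of stage $0$. By (2) and (3), the net cost of the algorithm is at least $\sum_t(\lambda_t-\lambda_{t+1})x_t$. Each episode has at most four nonzero terms.

- Stage $0$ contributes $-\eta zx$. This has mean zero, because $z$ has not yet been revealed.
- Stage $k$ contributes $(\eta z-H)x\ge(\eta z-H)Q$, and this bound has mean $-HQ$.
- Stage $k+1$ contributes $-\eta z'x$, which also has mean zero.
- Stage $2k+1$ contributes a nonnegative amount, because $\eta\le H$.

The remaining stages contribute nonnegative terms. So the expected net cost is at least $-HQ$ per episode.

An offline schedule fills all batteries at the cheaper of stages $0$ and $k$. It empties them at the dearer of stages $k+1$ and $2k+1$. Its expected net cost is $-(H+\eta)Q$. Each episode thus adds at least $\eta Q$ to the expected regret.

We now mix all leads up to $K$. We may assume $L_K>0$. Put
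$$\nu=\min\Big\{L_K,\frac H{K+1}\Big\},\qquad\eta_k=(k+1)\nu,\qquad\omega_k=\frac{\Delta_k}{(k+1)L_K^2},$$
so that $\eta_k\le H$ and $\sum_{k\le K}\omega_k=1$. Use $N_k=\lfloor\omega_kT/(2k+2)\rfloor$ episodes of type $(k,\eta_k)$. They fit into $T$ stages.

For every realization, the total squared error at lead $j$ is
$$\sum_{k\le\min(j,K)}2N_k\eta_k^2\le T\sum_{k\le j}\Delta_k=T\epsilon_j^2 .$$
So every realization is admissible. The expected regret is at least $Q\sum_kN_k\eta_k\ge Q(\nu T/2-KH)$, and some realization attains this bound. ☐

The forecasts in this proof are conditional expectations. The lower bound therefore does not rely on biased forecasts.

### 4.2. Averaged plans.

**Theorem 4.2.** *On either kind of network and for every error profile, ARHC and AFHC with window $W$ satisfy*
$$\liminf_{T\to\infty}\frac{\mathrm{DR}_T}T\ge\frac{QH}{2(W+1)} .$$
*If $W\ge4$, they also satisfy*
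$$\liminf_{T\to\infty}\frac{\mathrm{DR}_T}T\ge\frac Q{12}\min\{\epsilon_{\lfloor W/2\rfloor},H\}.$$

*Proof.* Apply Theorem 4.1 with $K=W$ to the profile that is $0$ at leads below $W$ and $H$ at all other leads. The algorithms ignore leads $\ge W$, so we may make those forecasts exact. The input is then admissible for every profile, which proves the first bound.

For the second bound, let $\ell=\lfloor W/2\rfloor\ge2$ and $\eta=\min\{\epsilon_\ell,H\}/3$, and assume $\eta>0$. Odd stages have demand $0$ and price $2H$. Even stages have demand $C$ and price $2H+2\pi+\eta$. At a lead $k$ with $\ell\le k<W$, the price of an even stage is forecast as
$$2H+2\pi-\eta(1+k/W).$$
All other forecasts are exact. Each error is at most $3\eta$, so the input is admissible.

We claim that every plan is empty at all leads $\ge\ell$. Let plan $t$ contain a stage with such a lead, and let $\tau_0$ be its last even stage with lead below $\ell$. Apply (3) to the forecast costs, with
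$$\lambda_{\tau_0}=2H+\pi+\eta,\qquad\lambda_\tau=2H+\pi-\eta\Big(1+\frac{\tau-t}W\Big)\quad(\tau>\tau_0).$$
Here $v=\lambda+\pi$ at even stages and $v=\lambda-\pi$ at odd stages. These multipliers are positive and strictly decreasing.

Summing by parts, the plan's net cost from $\tau_0$ onward is at least $-\lambda_{\tau_0}x_{\tau_0-1}$ plus a combination of the $x_\tau$, $\tau\ge\tau_0$, with strictly positive coefficients. Emptying the batteries at $\tau_0$ and then staying idle costs at most $-\lambda_{\tau_0}x_{\tau_0-1}$. Hence an optimal plan has $x_\tau=0$ for all $\tau\ge\tau_0$.

If there is no such $\tau_0$, then $t\le0$ and the plan starts empty. The same argument then applies from stage 1. This proves the claim.

It follows that the output satisfies $x_\tau\le\ell Q/W\le Q/2$ at every stage. Apply (3) to the true costs, with $\lambda=2H+\pi$ at odd stages and $\lambda=2H+\pi+\eta$ at even stages. The net cost of the output is at least $-\eta\lfloor T/2\rfloor Q/2$. Cycling the full batteries every two stages has net cost $-\eta\lfloor T/2\rfloor Q$. The difference per stage tends to $\eta Q/4$. ☐

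### 4.3. Meshed networks.

Consider a connected Kirchhoff network in which the line $e=\{1,2\}$ lies on a cycle. Let $h$ be the potential with $h_1=0$ and $h_2=1$ that is harmonic at all other vertices, for the conductances $1/X_{ij}$.

By symmetry of the graph Laplacian, the flow on $e$ toward vertex 1 under an export vector $y$ is $\chi\langle h,y\rangle$ for a constant $\chi>0$. By the maximum principle, $0\le h_i\le1$, and both inequalities are strict at the other vertices of the cycle. Thus the smallest positive value $\beta$ of $h$ is less than 1. We label the vertices so that $h_3=\beta$, and we put $\kappa=\kappa_e/\chi$.

**Theorem 4.3.** *Suppose that every line other than $e$ has limit at least $\kappa+C$, and that $\pi\le(1-\beta)\xi_{\max}/16$. Then for every error profile,*
$$\rho\ge\frac{(1-\beta)C}{20}\sup_{k\ge1}\min\Big\{\epsilon_k,\frac{\beta\xi_{\max}}{4k}\Big\}.$$

The idea is that a congested line conserves the weighted stock $\langle h,s\rangle$. Moving this stock between batteries 3 and 2 releases or absorbs energy at vertex 1 without using up the stock. The same stock can then exploit $k$ successive price errors, and its value responds to their sum.

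*Proof.* Fix $k$, and define
$$m=\frac{\xi_{\max}}2,\qquad\eta=\min\Big\{\epsilon_k,\frac{\beta m}{2k}\Big\},\qquad g=\frac{k\eta(1-\beta)}{2\beta},$$
$$\theta_*=\frac{2\pi}{1-\beta},\qquad\pi'=\frac{1+\beta}{1-\beta}\,\pi,\qquad a=m-\beta(\theta_*+g),\qquad a'=m-\theta_*-2g .$$
Then $\pi'\le\theta_*\le m/4$, $2g\le m/2$, $\eta\le m/2$ and $\pi\le a'\le a\le m$. Let $I_0=\{i:h_i=0\}$, and let $I_+$ be its complement.

*The input.* An episode has stages $j=0,\dots,3k+1$ and one uniform bit $z\in\{0,1\}$. Put $\varsigma_j=0$ for $1\le j\le k$. For $k<j<3k$, let $\varsigma_j$ alternate as $+1,-1,\dots,+1$. Call these $k$ stages with $\varsigma_j=1$ *high*, and those with $\varsigma_j=-1$ *low*.

For $1\le j<3k$, let $\bar\xi_j=m+z\eta$ at high stages and $\bar\xi_j=m$ otherwise. The prices are
$$\xi_0=a-\pi,\qquad\xi_j=\bar\xi_j+\varsigma_j\pi'\ \ (1\le j<3k),\qquad\xi_{3k}=a'-\pi,\qquad\xi_{3k+1}=a+\pi .$$
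They all lie in $[0,\xi_{\max}]$. Forecasts at leads $\ge k$ replace $z$ by $1/2$, and the others are exact. So every realization is admissible, and the state chosen at stage $0$ is independent of $z$.

Write $\mathbf e_i$ for the unit vectors, and let $y^0=\kappa(\mathbf e_2-\mathbf e_1)$. This export saturates the line $e$. The net demand is $d_j=d'_j-y^0$. Here $d'_{j,i}=2C$ if $i\in I_0$ or $j=3k+1$, and $d'_{j,i}=0$ otherwise.

Concatenate independent episodes and pad with copies of stage $0$. In this proof, net cost means cost minus $\xi_j\mathbf 1^Td'_j$.

*The online cost.* Let $\theta\in[0,\xi_j]$, with $\theta=0$ if $j=3k+1$, and put $v=\xi_j\mathbf 1-\theta h$. Every $y\in Y$ satisfies $\langle h,y\rangle\le\kappa$, so $\langle v,y-y^0\rangle\ge0$. Proposition 1(ii) therefore gives
$$\text{net cost at stage }j\ \ge\ \sum_{i\in I_0}(\xi_jr_i+\pi|r_i|)+\sum_{i\in I_+}\lambda_{j,i}r_i \tag{4}$$
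whenever $|\lambda_{j,i}-v_i|\le\pi$ for all $i\in I_+$.

At stages $0$, $3k$ and $3k+1$, take $\theta=0$ and $\lambda_{j,i}=a$, $a'$ and $a$ respectively.

For the other stages, define $\bar\theta_j=\theta_*+2g(1-z)$ for $1\le j\le k$. After that, let $\bar\theta_j$ rise by $z\eta/\beta$ on entering a high stage and fall by $z\eta$ on entering a low stage. Then $\bar\theta_{3k-1}=\theta_*+2g+z\eta$. Take
$$\theta=\bar\theta_j+\varsigma_j\theta_*,\qquad\lambda_{j,i}=\bar\xi_j-\bar\theta_jh_i .$$
We have $\theta_*\le\bar\theta_j\le\theta_*+2g+(\bar\xi_j-m)$, which gives $\theta\in[0,\xi_j]$. Moreover
$$v_i-\lambda_{j,i}=\varsigma_j\pi\,\frac{1+\beta-2h_i}{1-\beta}\in[-\pi,\pi],$$
because $\beta\le h_i\le1$ on $I_+$. Hence (4) applies at every stage.

Apply (2) to the second sum in (4). The coefficient $\lambda_{j,i}-\lambda_{j+1,i}$ of $s_{j,i}$ is as follows.

- At $j=0$ it has mean $(\theta_*+g)(h_i-\beta)\ge0$ and is independent of $s_{0,i}$.
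- On entering a high stage it is $z\eta(h_i/\beta-1)\ge0$.
- On entering a low stage it is $z\eta(1-h_i)\ge0$.
- At $j=3k-1$ it is $(\theta_*+2g+z\eta)(1-h_i)\ge0$.
- At $j=3k$ it is $-(a-a')$.

All other coefficients are zero, except the nonnegative one at time $T$. So the second sum has expectation at least $-|I_+|C(a-a')$ per episode.

*The offline cost.* Each battery in $I_0$ follows a schedule that minimizes its own term in (4) over the whole horizon. The algorithm cannot do better on those terms. The batteries in $I_+$ are filled at stage $3k$ and emptied at stage $3k+1$, for a net cost of $-|I_+|C(a-a')$. The export is $y^0$ unless stated otherwise.

If $z=1$, we also fill battery 3 at stage $0$, at cost $aC$. At each high stage, we empty battery 3 and put $\beta C$ into battery 2, using the export
$$y^0+C\big(\mathbf e_3-\beta\mathbf e_2-(1-\beta)\mathbf e_1\big).$$
At each low stage we reverse this transfer.

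The added export is orthogonal to $h$, so the flow on $e$ is unchanged. An electrical flow is acyclic, so no line carries more than $\|y\|_1/2\le\kappa+C$. All grid purchases remain nonnegative, because $d'_{j,i}=2C$ on $I_0$. The schedule is therefore feasible and wastes no energy.

After degradation costs, each high stage earns $(1-\beta)C(m+\eta)$ and each low stage costs $(1-\beta)Cm$. The energy left in battery 2 saves $\beta Ca'$ at stage $3k$. The additional gain is
$$C\big[-a+(1-\beta)(m+k\eta)+\beta a'\big]=\beta gC .$$

Since $z=1$ with probability $1/2$, the expected regret per episode is at least $\beta gC/2=k\eta(1-\beta)C/4$. An episode has $3k+2\le5k$ stages, and the theorem follows. ☐

## 5. Results for error profiles.

Define
$$\Phi=\inf_{W\ge1}\Big(\frac BW+S_W\Big),\qquad\Psi=\inf_{W\ge1}\Big(\frac BW+\epsilon_{W-1}\Big).$$
Let $\rho_{\rm ARHC}$ be the infimum over $W$ of $\limsup_T\mathrm{DR}_T/T$ for ARHC with window $W$.

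**Corollary 1.** *For every error profile, the following hold.*

(i) *On transport networks, and hence on radial networks, $\rho=\Theta(nC\Phi)$.*

(ii) *On either kind of network, $\rho_{\rm ARHC}=\Theta(nC\Psi)$, and the same holds for AFHC.*

(iii) *Under the hypotheses of Theorem 4.3, $\rho=\Theta(C\Psi)$.*

*The constants depend only on $B/H$ in* (i) *and* (ii). *In* (iii) *they also depend on $n$ and $\beta$.*

*Proof.* The upper bounds are Theorems 3.2 and 3.1. For the lower bounds, assume that the profile is not identically zero, since otherwise $\Phi=\Psi=0$.

(i) Let $K$ be the first index with $L_K\ge H/(K+1)$, and put $L_0=0$. Theorem 4.1 at $K$, and at $K-1$ if $K>1$, gives
$$\rho\ge\frac Q2\max\Big\{\frac H{K+1},L_{K-1}\Big\}.$$
On the other hand, $S_K^2=\sum_{k<K}\Delta_k(1/k-1/K)\le2L_{K-1}^2$. So $\Phi\le B/K+\sqrt2L_{K-1}$.

(ii) We have $\Psi\le B$, and also $\Psi\le2B/W+\epsilon_{\lfloor W/2\rfloor}$ for every $W$. Compare these with Theorem 4.2.

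(iii) Let $k$ be the first index with $\epsilon_k\ge\xi_{\max}/k$. Then
$$\Psi\le\frac Bk+\epsilon_{k-1}\le\Big(1+\frac B{\xi_{\max}}\Big)\sup_j\min\Big\{\epsilon_j,\frac{\xi_{\max}}j\Big\}.$$
Now apply Theorem 4.3. ☐

For small errors the bounds also determine the constant.

**Corollary 2.** *Fix a transport network and the cost parameters, and let $\epsilon\to0$.*

(i) *If $\epsilon_k=\epsilon\sqrt k$, then $\rho=(1+o(1))\dfrac{nC}2\,\epsilon\sqrt{\ln(1/\epsilon)}$.*

(ii) *If $\epsilon_k=\epsilon a_k$ for a fixed profile $(a_k)$ with $\sum a_k^2/k^2<\infty$, then*
$$\Big(\sum_{k\ge1}\frac{a_k^2}{(k+1)(k+2)}\Big)^{1/2}-o(1)\ \le\ \frac{2\rho}{nC\epsilon}\ \le\ \Big(\sum_{k\ge1}\frac{a_k^2}{k(k+1)}\Big)^{1/2}.$$
*If $a_k=0$ for $k<\ell$, the two square roots differ by a factor of at most $\sqrt{1+1/\ell}$.*

*Proof.* (i) In Theorem 3.2 take $W=\lceil1/\epsilon\rceil$. Then $B/W=O(\epsilon)$ and $S_W^2\le\epsilon^2\ln W$. In Theorem 4.1 take $K=\lfloor1/(\epsilon\ln(1/\epsilon))\rfloor$. Then $L_K^2=(1+o(1))\epsilon^2\ln(1/\epsilon)$, and $L_K\le H/(K+1)$ for small $\epsilon$.

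(ii) The two sums equal $\sum_k(a_k^2-a_{k-1}^2)/(k+1)$ and $\sum_k(a_k^2-a_{k-1}^2)/k$, which gives the last assertion. For the upper bound, let $W\to\infty$ in Theorem 3.2. For the lower bound, let $\epsilon\to0$ and then $K\to\infty$ in Theorem 4.1. ☐

For $\epsilon_k=\epsilon k^\alpha$ with $\alpha>0$, we have $\Psi=\Theta(\epsilon^{1/(1+\alpha)})$. When $\alpha>1/2$ and $W\ge2$, we also have $S_W=\Theta(\epsilon W^{\alpha-1/2})$. The table lists the resulting orders of regret per stage as $\epsilon\to0$, with the other parameters fixed.

| | $0<\alpha<\frac12$ | $\alpha=\frac12$ | $\alpha>\frac12$ |
|---|---|---|---|
| minimax, radial (attained by SRHC) | $\epsilon$ | $\epsilon\sqrt{\ln(1/\epsilon)}$ | $\epsilon^{2/(2\alpha+1)}$ |
| ARHC or AFHC with the best window | $\epsilon^{1/(1+\alpha)}$ | $\epsilon^{2/3}$ | $\epsilon^{1/(1+\alpha)}$ |
| minimax, meshed as in Theorem 4.3 | $\epsilon^{1/(1+\alpha)}$ | $\epsilon^{2/3}$ | $\epsilon^{1/(1+\alpha)}$ |

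## 6. Conclusion and future work.

We have determined in order how far the guarantee of ARHC can be improved under price forecast errors. On radial networks, including the separate households of [15], averaging forecasts is optimal in order for every error profile. It is polynomially better than averaging plans when errors grow as a power of the lead. On the congested meshed networks of Theorem 4.3, ARHC already has the optimal order.

Three questions remain open. For a general profile, the two constants in Corollary 2(ii) can differ by a factor of up to $\sqrt2$. Theorem 4.3 needs small degradation and one binding line, and does not classify all line limits. Finally, we assumed known net demand and lossless storage, and we do not know the sharp constant when PV errors and conversion losses are also present.
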